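# Smoothing splines are pointwise minimax for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a regression function at a point when nothing is assumed about the design, which may have gaps, clusters and ties at any scale. We prove that the classical smoothing spline of order $m$, with an explicit penalty, attains the minimax risk of the observed design over Hölder classes of any smoothness $s\in(m-1,m]$, up to a factor depending on $m$ only. This holds for every sample size, every point and every modulus of continuity. Wahba's Bayesian intervals, widened by a constant, are honest and have the shortest possible order of length. For $s=m-1/2$ the penalty depends neither on the design nor on the point, and the same conclusions hold for Matérn Gaussian process regression of that regularity. A data-driven penalty adapts to the modulus at a logarithmic price. The analogous statement for thin plate splines fails in every dimension $d\ge2$. The proof writes the spline as an average of interpolating splines on a random subset of the design, and uses Shadrin's solution of de Boor's conjecture.

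**Mathematics Subject Classification.** 62G08, 62G15, 41A15.

**Keywords and phrases.** Credible intervals, inhomogeneous data, minimax estimation, smoothing splines.

## 1. Introduction

### 1.1. The model

The data are
$$Y_i=f(X_i)+\sigma_i\xi_i,\qquad 1\le i\le n,\tag{1.1}$$
where the $\xi_i$ are independent standard Gaussian variables, the $\sigma_i>0$ are known, and the $X_i$ are arbitrary real numbers. The aim is to estimate $f(x)$ at a given $x\in\mathbb R$. If the design is random and independent of the noise, all statements hold conditionally on it.

Observations at a common location can be replaced by their weighted mean, so we take the $X_i$ distinct. We write $\mathcal X$ for the set of design points, $\mu$ for the measure with mass $w_i=\sigma_i^{-2}$ at $X_i$, and $\|g\|_\mu^2=\int g^2d\mu$. An integer $m\ge1$ is fixed, and $n\ge m$. Unless stated otherwise, *the positive constants $c,C$ depend only on $m$*.

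### 1.2. Motivations

Gaïffas [8, 9] asked how the local amount of data limits the accuracy of estimation, and whether one procedure can adjust to it. For design densities that vary regularly at $x$, he found the minimax and adaptive rates and attained them with local polynomials. His bound for a general design [9, Th. 1] involves the smallest eigenvalue of a local Gram matrix, which can be arbitrarily small. The strongest form of design adaptation would be for a standard smoother to match the minimax risk of *each* design.

Nearly minimax linear weights for a given design can be obtained from a convex program specific to the class and the point, see Donoho [5] and Armstrong and Kolesár [1]. For standard methods and smoothness at most one, there are the results of Guerre [10] on nearest neighbours, and of Schmidt-Hieber and Zamolodtchikov [17] on Lipschitz least squares under doubling designs.

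The smoothing spline is the natural candidate at higher smoothness. Silverman [20] showed that it behaves asymptotically like a kernel estimator whose bandwidth grows where the data are sparse. However, the pointwise theory of Nychka [14], Eggermont and LaRiccia [6] and Shang and Cheng [19] requires a design close to a density bounded away from zero and infinity. The study of Wahba's intervals [23] and of Gaussian process credible intervals has also relied on regular designs, see Nychka [13], Sniekers and van der Vaart [21] and Yang *et al.* [25]. For an arbitrary design, the spline is known to be linear minimax over the Sobolev ball defined by its own penalty (Li [12]). That fact does not capture local smoothness. For a bounded $m$-th derivative and equispaced data, it gives the rate $n^{-(2m-1)/(4m)}$ instead of $n^{-m/(2m+1)}$.

We remove all conditions on the design, without any logarithmic loss. The proof uses two known ingredients. The first is that a penalised least squares fit is an average of interpolants over a determinantal random set. This idea goes back to Jacobi; see Dereziński and Mahoney [4] and, for splines, Fanuel *et al.* [7]. The second is the uniform stability of spline projections, proved by Shadrin [18] and refined by Passenbrunner and Shadrin [16]. The new step is to control the random set near $x$ for an arbitrary design, by inserting or deleting one point. It yields an explicit equivalent bandwidth, and shows that the posterior covariance function is a least favourable alternative, up to a constant.

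### 1.3. Organisation of the paper

Section 2 defines the estimators. Section 3 gives the bias bound (Theorem 1) and the coverage of the Bayesian intervals. Section 4 contains the optimality results (Theorems 2–4) and the counterexample in higher dimension (Theorem 5). The proofs are in Section 5, and the facts we need about B-splines are in the appendix.

## 2. Construction of the procedure

### 2.1. Smoothing splines

Let $W^m$ be the space of functions on $\mathbb R$ whose $m$-th weak derivative is square integrable, and put $J(g)=\int(g^{(m)})^2$. For $\lambda>0$, the smoothing spline is
$$\widehat f_\lambda:=\operatorname*{argmin}_{g\in W^m}\ \sum_{i=1}^nw_i\big(Y_i-g(X_i)\big)^2+\lambda J(g).\tag{2.1}$$
It is a piecewise polynomial of degree at most $2m-1$ with knots in $\mathcal X$. The cubic spline is the case $m=2$. We also define
$$v_\lambda=v_\lambda(x):=\sup\big\{g(x)^2:\ \|g\|_\mu^2+\lambda J(g)\le1\big\}.\tag{2.2}$$
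Take as a prior $\lambda^{-1/2}$ times an $(m-1)$-fold integrated Brownian motion, plus a polynomial of degree less than $m$ with a flat law. Then $\widehat f_\lambda(x)$ and $v_\lambda(x)$ are the posterior mean and variance of $f(x)$, see Wahba [22]. Wahba's interval is $\widehat f_\lambda(x)\pm z_\alpha\sqrt{v_\lambda}$, where $z_\alpha$ is the standard normal quantile of order $1-\alpha/2$.

### 2.2. Data-driven choice of the penalty

We use the principle of Lepski [11], on a grid of posterior standard deviations. The function $\lambda\mapsto v_\lambda$ is continuous and non-increasing. Testing (2.2) on constants gives $v_\infty:=\inf_\lambda v_\lambda\ge1/\mu(\mathbb R)$. For $k\ge1$, put
$$r_k:=2^k\sqrt{v_\infty},\qquad\lambda_k:=\inf\{\lambda>0:\ v_\lambda\le r_k^2\}.$$
If $\lambda_k>0$, then $v_{\lambda_k}=r_k^2$, and we set $\widehat\theta_k:=\widehat f_{\lambda_k}(x)$. If $\lambda_k=0$, testing (2.2) on a function equal to $1$ at $x$ and to $0$ on $\mathcal X\setminus\{x\}$ shows that $x$ is a design point $X_i$ with $\sigma_i\le r_k$. In that case we set $\widehat\theta_k:=Y_i$. The adaptive estimator is
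$$\widetilde f(x):=\widehat\theta_{\widehat k},\qquad\widehat k:=\min\big\{k\ge1:\ |\widehat\theta_k-\widehat\theta_j|\le6\sqrt j\,r_j\ \text{ for all }j>k\big\}.\tag{2.3}$$

## 3. Assessment of the procedure: upper bounds

### 3.1. Measuring the local amount of data

Counting the observations near $x$ is not enough when $m\ge2$, since a tight cluster says little about a slope. We use instead
$$\Gamma(t):=\min_P\int_{[x-t,x+t]}P^2\,d\mu,\tag{3.1}$$
where $P$ ranges over the monic polynomials of degree $m-1$. For $m=1$, this is the weighted number of observations in the window. For $m=2$, it is the weighted sum of squared deviations of these design points from their mean. A related quantity, the Christoffel function, is used by Bertin and Klutchnikoff [2] for density estimation on irregular domains.

The function $\Gamma$ is non-decreasing, right-continuous and positive for large $t$. Its left limit $\Gamma(t-)$ corresponds to the open window. We define the *equivalent bandwidth*
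$$h_\lambda:=\min\{t>0:\ t\,\Gamma(t)\ge\lambda\},\quad\text{so that}\quad\Gamma(h_\lambda-)\le\lambda/h_\lambda\le\Gamma(h_\lambda).\tag{3.2}$$

### 3.2. Function classes

**Definition 1.** A *modulus* is a continuous, concave, unbounded function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The class $\Sigma(\omega)$ consists of the $f\in C^{m-1}(\mathbb R)$ such that
$$|f^{(m-1)}(t)-f^{(m-1)}(u)|\le\omega(|t-u|)\quad\text{for all }t,u.$$
The larger class $\Sigma_x(\omega)$ is obtained by requiring this only for $u=x$.

The Hölder class of smoothness $s\in(m-1,m]$ and radius $L$ corresponds to $\omega(t)=Lt^{s-m+1}$. We prove the pointwise upper bounds over $\Sigma_x(\omega)$ and the lower bounds over $\Sigma(\omega)$.

### 3.3. Bias, variance and coverage

Put
$$\rho(\lambda):=\omega(h_\lambda)\sqrt{\lambda/h_\lambda}.$$

**Theorem 1.** *For every design, every $x\in\mathbb R$, every $\lambda>0$, every modulus $\omega$ and every $f\in\Sigma_x(\omega)$,*
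$$|\mathbb E_f\widehat f_\lambda(x)-f(x)|\le C_1\,\rho(\lambda)\sqrt{v_\lambda},\qquad\operatorname{Var}\widehat f_\lambda(x)\le v_\lambda,$$
*where $C_1$ depends only on $m$.*

For $\omega(t)=L\sqrt t$, that is for $s=m-1/2$, the bandwidth cancels and $\rho(\lambda)=L\sqrt\lambda$.

**Corollary 1.** *Let the design and $\lambda>0$ be arbitrary, and let $0<\alpha<1$.*

(i) *If $f\in\Sigma_x(\omega)$, the interval $\widehat f_\lambda(x)\pm(z_\alpha+C_1\rho(\lambda))\sqrt{v_\lambda}$ contains $f(x)$ with probability at least $1-\alpha$.*

(ii) *If $f\in\Sigma(\omega)$ with $\omega(t)=L\sqrt t$, then with probability at least $1-\alpha$,*
$$|\widehat f_\lambda(x)-f(x)|\le\big(q_n+C_1L\sqrt\lambda\big)\sqrt{v_\lambda(x)}\quad\text{for all }x\in\mathbb R,$$
*where $q_n^2$ is the quantile of order $1-\alpha/(n+1)$ of the $\chi^2_{2m}$ law.*

**Remark.** Fix $\lambda$, and let $f$ have smoothness $s\in(m-1/2,m]$ at $x$. Then $\rho(\lambda)\to0$ along any sequence of designs with $h_\lambda\to0$, so Wahba's unmodified interval has asymptotic coverage at least $1-\alpha$. With a constant noise level, this applies to i.i.d. designs from *any* law of whose support $x$ is a non-isolated point. Indeed, $\Gamma(t)\to\infty$ almost surely for each $t>0$ in that case.

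### 3.4. Explicit examples

Take $\sigma_i=\sigma$, and place the design at the quantiles of a density $p$.

**Example.** If $p$ is continuous and positive at $x$, then $\Gamma(t)\asymp np(x)t^{2m-1}/\sigma^2$ for small windows that contain many points. In this range $h_\lambda\asymp(\lambda\sigma^2/(np(x)))^{1/(2m)}$, which is Silverman's bandwidth [20].

**Example.** If $p(t)\asymp|t-x|^\beta$ with $\beta>-1$, then $\Gamma(t)\asymp nt^{2m-1+\beta}/\sigma^2$ in the same range. For Hölder smoothness $s$, the balance $\rho(\lambda)=1$ gives $h_\lambda\asymp(\sigma^2/(nL^2))^{1/(1+2s+\beta)}$, which is the optimal bandwidth of [8].

## 4. Minimax optimality

### 4.1. Known smoothness

The minimax risk of the given design is
$$\mathcal R(\omega):=\inf_{\widehat\theta}\sup_{f\in\Sigma(\omega)}\mathbb E_f\big(\widehat\theta-f(x)\big)^2,$$
where the infimum is over all estimators. Define
$$t_\omega:=\min\{t>0:\ \omega(t)^2\,\Gamma(t)\ge1\},\qquad\lambda_\omega:=t_\omega/\omega(t_\omega)^2.\tag{4.1}$$

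**Theorem 2.** *For every design, every $x\in\mathbb R$ and every modulus $\omega$, the choice $\lambda=\lambda_\omega$ gives*
$$c\,v_\lambda\le\mathcal R(\omega)\le\sup_{f\in\Sigma_x(\omega)}\mathbb E_f\big(\widehat f_\lambda(x)-f(x)\big)^2\le C\,v_\lambda.$$
*Moreover $\rho(\lambda_\omega)=1$. For $\alpha\le1/4$, every confidence interval for $f(x)$ with level $1-\alpha$ over $\Sigma(\omega)$ has expected length at least $c\sqrt{v_\lambda}$ under $f=0$.*

Thus the posterior variance equals the minimax risk up to constants, and the interval of Corollary 1(i) has optimal order of length. Every Hölder smoothness $s>0$ is covered by taking $m=\lceil s\rceil$.

**Remark.** For $s=m-1/2$, formula (4.1) reads $\lambda_\omega=L^{-2}$. One spline, tuned without looking at the design or the sample size, is then minimax up to a constant at all points of the line. This includes points in gaps, near clusters and outside the range of the data.

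### 4.2. Payment for adaptation

Let $\mathcal R_\tau(\omega)$ be the minimax risk for the same design when every $\sigma_i$ is multiplied by $\tau$.

**Theorem 3.** *For every design, every $x\in\mathbb R$ and every modulus $\omega$, the estimator (2.3) satisfies*
$$\sup_{f\in\Sigma_x(\omega)}\mathbb E_f\big(\widetilde f(x)-f(x)\big)^2\le C\,\mathcal R_\tau(\omega),\qquad\tau^2:=\log\big(e+\mu(\mathbb R)\mathcal R(\omega)\big).$$

If $\sigma_i=\sigma$ and $\mathcal R(\omega)$ stays bounded, then $\tau^2=O(\log n)$. A logarithmic payment is already unavoidable for regularly varying designs [9, 11].

**Remark.** Theorem 3 keeps $m$ fixed, and no estimator satisfies its bound for both $m=1$ and $m=2$. Take $x=0$, $\mathcal X=\{1,1+\varepsilon\}$, $\sigma_i=\varepsilon$ and $\omega(t)=\sqrt t$. Constant and linear extrapolation show that $\mathcal R_\tau(\omega)=O(\log(1/\varepsilon))$ for both orders. The functions $(t-1)_+^{1/2}$ and $\varepsilon^{-1/2}(t-1)$ lie in the two respective classes and agree on $\mathcal X$, but they differ by $\varepsilon^{-1/2}$ at $x$.

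### 4.3. Gaussian process priors

Let $A(t)$ be a measurable family of symmetric matrices, indexed by $0\le j,k\le m$, with eigenvalues in $[1/\kappa,\kappa]$. On the Sobolev space $H^m(\mathbb R)$, put
$$\mathcal E(g):=\int\sum_{j,k=0}^mA_{jk}(t)g^{(j)}(t)g^{(k)}(t)\,dt.$$
Consider the centred Gaussian process whose reproducing kernel Hilbert space has squared norm $\lambda\mathcal E$. Its posterior mean and variance are given by (2.1) and (2.2), with $\mathcal E$ and $H^m$ in place of $J$ and $W^m$. The Matérn process of regularity $m-1/2$ corresponds to $A=\operatorname{diag}\big(\binom mj\big)$, when its range is taken as the unit of length.

Let $\mathcal C(L)$ be the set of $f\in\Sigma(\omega)$, with $\omega(t)=L\sqrt t$, such that $\|f^{(j)}\|_\infty\le L$ for $0\le j<m$.

**Theorem 4.** *For every design, every $x\in\mathbb R$, every $\lambda>0$ and every $f\in\mathcal C(L)$, the posterior mean has bias at most $CL\sqrt{\lambda v_\lambda}$ in absolute value, and variance at most $v_\lambda$. For $\lambda=L^{-2}$, its maximal quadratic risk over $\mathcal C(L)$ and the minimax risk over $\mathcal C(L)$ both lie between $cv_\lambda$ and $Cv_\lambda$. The constants depend only on $m$ and $\kappa$.*

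The proof uses the locality of $\mathcal E$. We do not know whether the result extends to all Matérn regularities.

### 4.4. Higher dimension

On $\mathbb R^d$ with $m>d/2$, the thin plate spline and its posterior variance are defined by (2.1) and (2.2) with $J(g)=\int|\nabla^mg|^2$. The exponent that corresponds to $m-1/2$ is $s=m-d/2$. Let $\mathcal Z$ be the Hölder–Zygmund ball of continuous functions with $\|f\|_\infty\le1$ and $\|\Delta_u^mf\|_\infty\le|u|^s$ for all $u\in\mathbb R^d$, where $\Delta_u^m$ is the $m$-th difference with step $u$.

**Theorem 5.** *Let $d\ge2$, $m>d/2$ and $\lambda>0$. There is a sequence of designs in a fixed bounded set along which $v_\lambda(0)$ stays bounded, while*
$$\sup_{f\in\mathcal Z}|\mathbb E_f\widehat f_\lambda(0)-f(0)|\to\infty.$$

The minimax risk over $\mathcal Z$ is at most $1$. Hence, for $d\ge2$, no fixed penalty is minimax for all designs, and no fixed widening makes the Bayesian intervals honest.

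## 5. Proofs

### 5.1. Preparatory results and proofs of Theorems 1–3

We write $v=v_\lambda$ and $h=h_\lambda$. The squared norm $\|g\|_\mu^2+\lambda J(g)$ makes $W^m$ a Hilbert space. Let $R$ represent evaluation at $x$ in this space; it is the posterior covariance of $f(x)$ with $f(\cdot)$. Then
$$v=R(x)=\|R\|_\mu^2+\lambda J(R),\qquad\widehat f_\lambda(x)=\sum_iw_iR(X_i)Y_i.\tag{5.1}$$
In particular $\operatorname{Var}\widehat f_\lambda(x)=\|R\|_\mu^2\le v$. With $K:=\lambda R^{(m)}$, the reproducing property gives
$$f(x)-\mathbb E_f\widehat f_\lambda(x)=\int Kf^{(m)},\qquad f\in W^m.\tag{5.2}$$
We write $|dK|$ for the total variation measure of the distributional derivative of $K$. Theorems 1–3 all follow from the next estimate.

**Proposition 1.** *The function $K$ has compact support and bounded variation, and*
$$\int\big(h+|t-x|\big)\,|dK|(t)\le C\sqrt{\lambda vh}.$$

We first construct the random subset of the design. Put $T=\mathcal X\cup\{x\}$ and $w_t=\mu(\{t\})$ for $t\in T$. Define the positive semidefinite matrix $\Omega$, indexed by $T$, by
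$$u^\top\Omega u=\min\{J(g):\ g|_T=u\}.$$
Its kernel consists of the restrictions of the polynomials of degree less than $m$. For $S\subset T$, put
$$D(S):=\det\Omega_{T\setminus S},\qquad w(S):=\prod_{t\in S}(w_t/\lambda),$$
where $\Omega_{T\setminus S}$ is a principal submatrix and the empty determinant is $1$. We call $S$ *regular* if $D(S)>0$, which happens exactly when $|S|\ge m$.

Let $M:=\Omega+\operatorname{diag}(w_t/\lambda)$. Expanding the determinant gives $\det M=\sum_Sw(S)D(S)$. Hence
$$\mathbf P(S):=w(S)D(S)/\det M$$
is a probability on the regular subsets of $\mathcal X$. We denote its expectation by $\mathbf E$.

For regular $S$, let $I_Sf$ minimise $J$ among the functions equal to $f$ on $S$, and put
$$p_S(y):=\sup\{|g(y)|:\ g|_S=0,\ J(g)\le1\}.$$
We abbreviate $S\cup\{y\}$ to $S+y$. By Cramer's rule,
$$p_S(y)^2=(\Omega_{T\setminus S}^{-1})_{yy}=D(S+y)/D(S),\qquad y\in T\setminus S.\tag{5.3}$$
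Likewise $\lambda v=(M^{-1})_{xx}=\det M_{T\setminus\{x\}}/\det M$. Expanding the numerator, and then keeping only the regular sets, we get
$$\lambda v=\frac1{\det M}\sum_{S\not\ni x}w(S)D(S+x)\ \ge\ \mathbf E\,p_S(x)^2.\tag{5.4}$$

**Lemma 1.** *For every function $f$, we have $\mathbb E_f\widehat f_\lambda(x)=\mathbf E\,I_Sf(x)$.*

For regular $S$ and $y\in\mathbb R$, let $\pi(y,S)$ be the product of the $m-1$ smallest distances from $y$ to the points of $S$, and let $\delta(y,S)$ be the $m$-th smallest distance. We write $\pi_S=\pi(x,S)$ and $\delta_S=\delta(x,S)$.

**Lemma 2.** *Let $S$ be regular.*

(i) *For $y\notin S$, there is a compactly supported $K_{S,y}$ such that $f(y)-I_Sf(y)=\int K_{S,y}f^{(m)}$ for all $f\in W^m$, and*
$$\int|dK_{S,y}|\le C\pi(y,S),\qquad\int|t-y|\,|dK_{S,y}|(t)\le C\pi(y,S)\,\delta(y,S).$$
*Moreover $p_S(y)^2\le C\pi(y,S)^2\delta(y,S)$.*

(ii) *Let $Q$ be a monic polynomial of degree $m-1$ whose zeros are $m-1$ points of $S$ nearest to $x$. If $|y-x|\le\delta_S/2$, then $p_S(y)^2\ge c\,Q(y)^2\delta_S$.*

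The next two lemmas compare $\delta_S$ with the bandwidth $h$.

**Lemma 3 (insertion).** *If $\Gamma(t)>0$, then $\mathbf E\,\delta_S\le2t+C\lambda/\Gamma(t)$.*

**Lemma 4 (deletion).** *For every $t>0$,*
$$\mathbf E\big[\pi_S^2\,\mathbf 1\{x\notin S,\ \delta_S<t\}\big]\le C\,\Gamma(t-)\,v.$$

The four lemmas are proved at the end of this subsection.

*Proof of Proposition 1.* Lemma 2(ii) with $y=x$, together with (5.4), gives
$$\mathbf E[\pi_S^2\delta_S]\le C\lambda v.\tag{5.5}$$
We apply Lemmas 3 and 4 with $t=h$ and use (3.2). This gives $\mathbf E\delta_S\le Ch$ and
$$\mathbf E\big[\pi_S^2\mathbf 1\{x\notin S\}\big]\le C\Gamma(h-)v+h^{-1}\mathbf E[\pi_S^2\delta_S]\le C\lambda v/h.$$
By (5.2) and Lemma 1, $K=\mathbf E[K_{S,x}\mathbf 1\{x\notin S\}]$ almost everywhere. Lemma 2(i) and the Cauchy–Schwarz inequality now yield
$$\int(h+|t-x|)|dK|\le Ch\big(\mathbf E[\pi_S^2\mathbf 1\{x\notin S\}]\big)^{1/2}+C\big(\mathbf E[\pi_S^2\delta_S]\ \mathbf E\delta_S\big)^{1/2}\le C\sqrt{\lambda vh}.\qquad\square$$

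We shall use two elementary facts. A modulus satisfies
$$\omega(h)\min(1,r/h)\le\omega(r)\le\omega(h)(1+r/h),\qquad r\ge0.\tag{5.6}$$
A compactly supported function $G$ of bounded variation satisfies, for any $y$,
$$\|G\|_\infty\le\int|dG|,\qquad\|G\|_1\le\int|t-y|\,|dG|(t).\tag{5.7}$$
For the last inequality, bound $|G(t)|$ by the variation of $G$ on the half-line starting at $t$ that does not contain $y$, and integrate.

*Proof of Theorem 1.* The variance was bounded after (5.1). Since $dK$ has total mass zero, integration by parts in (5.2) gives, for smooth compactly supported $f$,
$$\mathbb E_f\widehat f_\lambda(x)-f(x)=\int\big(f^{(m-1)}(t)-f^{(m-1)}(x)\big)\,dK(t).$$
Both sides are continuous for $C^{m-1}$ convergence on compact sets, so the identity holds for all $f\in C^{m-1}$. If $f\in\Sigma_x(\omega)$, then (5.6) bounds the right side in absolute value by $h^{-1}\omega(h)\int(h+|t-x|)|dK|$. Proposition 1 concludes. $\square$

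*Proof of Corollary 1.* Part (i) is immediate from Theorem 1. For (ii), consider one of the $n+1$ intervals delimited by the design. On it, $\widehat f_\lambda-\mathbb E_f\widehat f_\lambda$ is a polynomial with $2m$ centred, jointly Gaussian coefficients. It therefore has the law of $x\mapsto a(x)^\top\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^{2m}$ and $|a(x)|^2\le v_\lambda(x)$. We have $|a(x)^\top\zeta|\le|\zeta|\sqrt{v_\lambda(x)}$, and $|\zeta|>q_n$ with probability $\alpha/(n+1)$. A union bound and Theorem 1 give the result. $\square$

*Proof of Theorem 2.* We first prove a lower bound valid for all $\lambda,\tau>0$:
$$\mathcal R_\tau(\omega)\ge c\,v_\lambda\min(\rho(\lambda),\tau)^2.\tag{5.8}$$
Let $g=R/\sqrt v$. By (5.1), $g(x)=\sqrt v$ and $\|g\|_\mu\le1$. Since $g^{(m)}=K/(\lambda\sqrt v)$, Proposition 1 and (5.7) give
$$\|g^{(m)}\|_\infty\le C(\lambda h)^{-1/2},\qquad\|g^{(m)}\|_1\le C(h/\lambda)^{1/2}.$$
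By (5.6), it follows that
$$\rho(\lambda)\,|g^{(m-1)}(t)-g^{(m-1)}(u)|\le C\omega(h)\min(1,|t-u|/h)\le C\omega(|t-u|).$$
Hence $f_1:=c_0\min(\rho(\lambda),\tau)\,g$ belongs to $\Sigma(\omega)$ for a suitable constant $c_0\le1/2$. With noise levels $\tau\sigma_i$, Pinsker's inequality bounds the total variation distance between the laws of the data under $0$ and $f_1$ by $\|f_1\|_\mu/(2\tau)\le1/4$. Le Cam's two-point bound gives $\mathcal R_\tau(\omega)\ge3f_1(x)^2/16$, which is (5.8).

Now let $\lambda=\lambda_\omega$. By (4.1) and the continuity of $\omega$,
$$\Gamma(t_\omega-)\le\omega(t_\omega)^{-2}\le\Gamma(t_\omega).$$
Thus $h_\lambda=t_\omega$ and $\rho(\lambda)=1$. The risk bounds follow from Theorem 1 and from (5.8) with $\tau=1$.

Finally, take $f_1$ as above with $\tau=1$. Under $f=0$, an interval of level $1-\alpha$ contains both $0$ and $f_1(x)=c_0\sqrt v$ with probability at least $1-2\alpha-1/4\ge1/4$. This gives the bound on its expected length. $\square$

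*Proof of Theorem 3.* Call $k$ *bad* if $\lambda_k>0$ and $C_1\rho(\lambda_k)>\sqrt k$. For a bad $k$, inequality (5.8) at the original noise level gives
$$\mathcal R(\omega)\ge cr_k^2\ge c4^k/\mu(\mathbb R).$$
Hence $k\le C\tau^2$. Applying (5.8) again, now with $\tau$, gives $kr_k^2\le C\mathcal R_\tau(\omega)$. Also $r_1^2\le4v_{\lambda_\omega}\le C\mathcal R_\tau(\omega)$, by (5.8) at $\lambda_\omega$. Let $k^*$ be one plus the largest bad index, or $1$ if there is none. We have shown that
$$k^*r_{k^*}^2\le C\mathcal R_\tau(\omega).\tag{5.9}$$

For $j\ge k^*$, Theorem 1 gives $|\mathbb E_f\widehat\theta_j-f(x)|\le\sqrt j\,r_j$, and $\widehat\theta_j$ is Gaussian with variance at most $r_j^2$. Let $\bar k$ be the smallest $k\ge k^*$ such that $|\widehat\theta_j-\mathbb E_f\widehat\theta_j|\le2\sqrt j\,r_j$ for all $j\ge k$. It is almost surely finite by the Borel–Cantelli lemma, and $\mathbb P_f(\bar k=j+1)\le2e^{-2j}$ for $j\ge k^*$.

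For all $j\ge\bar k$, we have $|\widehat\theta_j-f(x)|\le3\sqrt j\,r_j$. Therefore $\widehat k\le\bar k$ and $|\widetilde f(x)-f(x)|\le9\sqrt{\bar k}\,r_{\bar k}$. Consequently
$$\mathbb E_f\big(\widetilde f(x)-f(x)\big)^2\le81\,k^*r_{k^*}^2+Cv_\infty\sum_{j\ge1}(j+1)4^je^{-2j}\le Ck^*r_{k^*}^2,$$
and (5.9) concludes. $\square$

*Proof of Lemma 1.* The vector of values of $\mathbb E_f\widehat f_\lambda$ on $T$ is the unique solution $u$ of the normal equations
$$(\Omega u)_t=(w_t/\lambda)\big(f(t)-u_t\big),\qquad t\in T.\tag{5.10}$$
For regular $S$, the vector $u^S=(I_Sf)|_T$ equals $f$ on $S$, and $\Omega u^S$ vanishes off $S$. Put $u^S=0$ for the other sets. We claim that, for $t\notin S$,
$$D(S+t)\,(\Omega u^{S+t})_t=D(S)\big(f(t)-u^S_t\big).\tag{5.11}$$

Suppose that $S$ is regular. Then $z=u^{S+t}-u^S$ vanishes on $S$, the vector $\Omega z$ vanishes off $S+t$, and $(\Omega z)_t=(\Omega u^{S+t})_t$. Hence $z_t=(\Omega_{T\setminus S}^{-1})_{tt}(\Omega u^{S+t})_t$, which is (5.11) by (5.3). If $S$ is not regular, both sides vanish. Indeed, either $D(S+t)=0$, or $|S+t|=m$ and $u^{S+t}$ is a polynomial of degree less than $m$.

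Multiply (5.11) by $w(S+t)/\det M$ and sum over $S\not\ni t$. The result says that $u=\mathbf Eu^S$ satisfies (5.10). $\square$

*Proof of Lemma 2.* (i) We use the notation of the appendix. Similar estimates for orthonormal spline systems appear in Passenbrunner [15].

Write $\pi=\pi(y,S)$ and $\delta=\delta(y,S)$. Let $z_1,\dots,z_m$ be points of $S$ nearest to $y$, and let $N_0$ be the B-spline with knots $y,z_1,\dots,z_m$. Its support $B_0$ lies in $[y-\delta,y+\delta]$ and has length at least $\delta$. Since $f-I_Sf$ vanishes at the $z_j$, Newton's formula with (A.1) and (A.2) gives
$$f(y)-I_Sf(y)=\vartheta\int N_0\,\big(f^{(m)}-\Pi_Sf^{(m)}\big),\qquad\vartheta=\frac{\prod_{j}(y-z_j)}{(m-1)!\,|B_0|}.$$
So we can take $K_{S,y}=\vartheta(N_0-\Pi_SN_0)$, and $|\vartheta|\le\pi$.

We have $\Pi_SN_0=\sum_{i,j}a_{ij}\beta_jN_i$, where $\beta_j=\int N_0N_j$. The interior of $B_0$ contains at most $m-1$ points of $S$, so at most $2m$ of the $\beta_j$ are non-zero. For such $j$ and any $i$, we have $0\le\beta_j\le\min(2\delta,\ell_{ij})$, and $|t-y|\le\delta+\ell_{ij}$ on the support of $N_i$. By (A.3),
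$$\int(\delta+|t-y|)\,|d\,\Pi_SN_0|\le C\sum_{j:\beta_j\ne0}\sum_iq^{|i-j|}\frac{\beta_j(2\delta+\ell_{ij})}{\ell_{ij}}\le C\delta.$$
The same integral for $N_0$ is at most $4\delta$. This proves the two bounds on $K_{S,y}$.

If $g|_S=0$, then $g(y)=\int K_{S,y}g^{(m)}$. Thus, by (5.7),
$$p_S(y)^2\le\|K_{S,y}\|_\infty\|K_{S,y}\|_1\le C\pi^2\delta.$$

(ii) We may assume $\delta_S>0$. Fix a smooth $\varphi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. The function $g(t)=Q(t)\varphi((t-x)/\delta_S)$ vanishes on $S$, and $g(y)=Q(y)$. The zeros of $Q$ are within $\delta_S$ of $x$, so Leibniz's rule gives $|g^{(m)}|\le C/\delta_S$. Hence $J(g)\le C/\delta_S$, and the claim follows. $\square$

*Proof of Lemma 3.* Let $U=\mathcal X\cap[x-t,x+t]$. Take a regular $S\subset\mathcal X$ with $\delta_S>2t$, and let $Q$ be as in Lemma 2(ii). For $y\in U\setminus S$, that lemma and (5.3) give
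$$\mathbf P(S+y)=\mathbf P(S)\,\frac{w_y}\lambda\,p_S(y)^2\ge c\,\mathbf P(S)\,\frac{\delta_S}\lambda\,w_yQ(y)^2.$$
The polynomial $Q$ is monic of degree $m-1$ and vanishes on $U\cap S$. Summing over $y$ therefore gives
$$\sum_{y\in U\setminus S}\mathbf P(S+y)\ge c\,\mathbf P(S)\,\delta_S\,\Gamma(t)/\lambda.$$
Now sum over all such $S$. Each set $S+y$ has at most $m$ points in $U$, so it occurs at most $m$ times on the left. Thus $\mathbf E[\delta_S\mathbf 1\{\delta_S>2t\}]\le C\lambda/\Gamma(t)$. $\square$

*Proof of Lemma 4.* Let $P$ be a monic polynomial of degree $m-1$ such that $\int_{(x-t,x+t)}P^2d\mu=\Gamma(t-)$. Take a regular $S\subset\mathcal X$ with $x\notin S$ and $\delta_S<t$, and let $z_1,\dots,z_m$ be points of $S$ nearest to $x$. Comparing leading coefficients in Lagrange's formula gives
$$1=\sum_{i=1}^m\frac{P(z_i)}{\prod_{j\ne i}(z_i-z_j)}.$$
We can therefore choose $y=z_i$ such that the polynomial $Q(u)=\prod_{j\ne i}(u-z_j)$ satisfies
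$$|Q(y)|\le m|P(y)|.\tag{5.12}$$
Put $S'=S\setminus\{y\}$. The zeros of $Q$ are $m-1$ points of $S'$ nearest to $x$, and $|Q(x)|\ge\pi_S$. We claim that
$$D(S)\,Q(x)^2\le C\,D(S'+x)\,Q(y)^2.\tag{5.13}$$

Suppose first that $|S|>m$, so that $S'$ is regular. We have $\pi(y,S')\le|Q(y)|$. Also $\delta(y,S')\le2\delta_{S'}$, because $|y-x|\le\delta_S\le\delta_{S'}$. Lemma 2 gives
$$p_{S'}(y)^2\le CQ(y)^2\delta_{S'},\qquad p_{S'}(x)^2\ge cQ(x)^2\delta_{S'},$$
and (5.13) follows from (5.3).

Suppose next that $|S|=m$. The kernel of the symmetric matrix $\Omega_{T\setminus S'}$ is then spanned by the restriction of $Q$. Its adjugate is thus a multiple of the matrix $(Q(u)Q(u'))_{u,u'}$. The diagonal entries of this adjugate are the numbers $D(S'+u)$, so (5.13) is an equality with $C=1$.

Combining (5.12) and (5.13), we obtain
$$\mathbf P(S)\,\pi_S^2\le C\,\frac{w_yP(y)^2}{\lambda}\cdot\frac{w(S')D(S'+x)}{\det M}.$$
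The map $S\mapsto(y,S')$ is injective, with $|y-x|<t$ and $x\notin S'$. Summing over $S$ and using the equality in (5.4), we get the bound $C\lambda^{-1}\Gamma(t-)\cdot\lambda v$. $\square$

### 5.2. Proof of Theorem 4

Constants may now depend on $\kappa$. Replace $J$ by $\mathcal E$ in Section 5.1. The matrix $\Omega$ becomes positive definite, so every $S$ is regular. Formulas (5.1), (5.3), (5.4) and Lemma 1 hold with the same proofs. The variance bound follows. For the bias bound, it suffices to prove that
$$|f(x)-I_Sf(x)|\le CL\,p_S(x)\tag{5.14}$$
for $f\in\mathcal C(L)$ and $S\not\ni x$. Multiplying $f$ by a smooth cut-off equal to $1$ on $T$, we may assume that $f$ has compact support. This changes $L$ by a constant factor.

Write $\mathcal E(\cdot,\cdot)$ for the bilinear form, and $\mathcal E_B$ for the integral restricted to $B$. Let $e$ represent evaluation at $x$ on the subspace $\{g\in H^m:g|_S=0\}$, so that $\mathcal E(e)=p_S(x)^2$. The function $I_Sf$ is orthogonal to this subspace. Hence any $F\in H^m$ that agrees with $f$ on $S+x$ satisfies
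$$f(x)-I_Sf(x)=\mathcal E(F,e).\tag{5.15}$$

*Step 1: decay of $e$.* We use the hole-filling argument of Widman [24]. Put $b_0=x$. Let $b_{k+1}$ be the smaller of $b_k+1$ and the $m$-th point of $S$ strictly to the right of $b_k$, the latter being $+\infty$ if there is no such point. The block $B_k=[b_k,b_{k+1}]$ has length at most $1$. It either has length $1$ or contains $m$ zeros of $e$. Using Rolle's theorem in the second case, we get
$$\|e^{(j)}\|_{L^2(B_k)}\le C|B_k|^{m-j}\,\mathcal E_{B_k}(e)^{1/2},\qquad0\le j\le m.$$

Let $\chi$ be smooth, equal to $0$ to the left of $B_k$ and to $1$ to its right, with $|\chi^{(j)}|\le C|B_k|^{-j}$ for $j\le m$. By Leibniz's rule, $\mathcal E_{B_k}(\chi e)\le C\mathcal E_{B_k}(e)$. Since $\chi e$ vanishes on $S+x$, we have $\mathcal E(e,\chi e)=0$. With $E_k:=\mathcal E_{[b_k,\infty)}(e)$, this gives
$$E_{k+1}=-\mathcal E_{B_k}(e,\chi e)\le C(E_k-E_{k+1}).$$
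Thus $\mathcal E_{B_k}(e)\le\gamma^kp_S(x)^2$, where $\gamma=C/(1+C)<1$. The same construction applies to the left of $x$.

*Step 2: choice of $F$.* Cut the line at the points of $S$ and at the ends of the blocks. Each block is divided into at most $m$ pieces. On each piece, let $F$ be the polynomial of degree at most $2m-1$ that matches $f,\dots,f^{(m-1)}$ at both ends. Then $F\in H^m$ and $F=f$ on $S+x$.

Consider a piece of length $\ell\le1$, and let $P$ be the Taylor polynomial of $f$ of degree $m-1$ at its left end. For $j<m$, the function $(f-P)^{(j)}$ is bounded on the piece by $L\ell^{m-1/2-j}$. Rescaling to $[0,1]$ gives $|(F-P)^{(j)}|\le CL\ell^{m-1/2-j}$ for $j\le m$. So each piece, and hence each block, contributes at most $CL^2$ to $\mathcal E(F)$.

Applying the Cauchy–Schwarz inequality on each block in (5.15), we obtain
$$|f(x)-I_Sf(x)|\le CL\,p_S(x)\sum_{k\ge0}\gamma^{k/2}.$$
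This proves (5.14).

*Step 3: lower bound.* Let $\lambda=L^{-2}$. The function $g=R/\sqrt v$ satisfies $g(x)=\sqrt v$, $\|g\|_\mu\le1$ and $\mathcal E(g)\le L^2$. By the Sobolev embedding, $c_0g\in\mathcal C(L)$ for some constant $c_0\le1/2$. The two-point argument used for (5.8) shows that the minimax risk is at least $cv$. $\square$

### 5.3. Proof of Theorem 5

Let $\mathcal A=\{t\in\mathbb R^d:1\le|t|\le2\}$. Choose increasing finite sets $\mathcal X_k\subset\mathcal A$ with dense union, such that no non-zero polynomial of degree less than $m$ vanishes on $\mathcal X_1$. The $k$-th design has $k$ observations of unit variance at each point of $\mathcal X_k$. By (2.2), $v_\lambda(0)$ is finite and non-increasing in $k$.

Fix a smooth compactly supported function $f(t)=F(|t|^2)$, and let $g_k=\mathbb E_f\widehat f_\lambda$ for the $k$-th design. For any $u$ equal to $f$ on $\mathcal A$,
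$$k\sum_{t\in\mathcal X_k}(g_k(t)-f(t))^2+\lambda J(g_k)\le\lambda J(u).$$
So $(g_k)$ is bounded in the Hilbert space with squared norm $J(g)+\sum_{t\in\mathcal X_1}g(t)^2$, on which evaluations are continuous. Every weak limit point equals $f$ on $\mathcal A$ and minimises $J$ under this constraint. This minimiser $g$ is unique, so $g_k(0)\to g(0)$.

By uniqueness, $g$ is radial. It satisfies $\Delta^mg=0$ in the open unit ball, where $\Delta$ is the Laplacian, so it is analytic there. Since $\Delta|t|^{2j}=2j(2j+d-2)|t|^{2j-2}$, it has the form $Q(|t|^2)$ in the ball, with $\deg Q<m$. Its radial profile is in $H^m$ near radius $1$, and hence is $C^{m-1}$ there. Thus $Q$ is the Taylor polynomial of $F$ of degree $m-1$ at $1$.

Now take a smooth $\psi$ supported in $(-1,1)$, with $\psi(r)=r^{m-1}$ near $0$, and put
$$f_N(t)=c_0\sum_{l=1}^N2^{-ls}\psi\big(2^l(|t|^2-1)\big).$$
Since $0<s<m$, we have $\sum_l2^{-ls}\min(1,2^{lm}|u|^m)\le C|u|^s$, with constants now depending also on $d$. So $f_N\in\mathcal Z$ for some $c_0>0$ independent of $N$. We have $f_N(0)=0$, while the preceding paragraph gives
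$$\lim_{k\to\infty}|\mathbb E_{f_N}\widehat f_\lambda(0)|=c_0\sum_{l=1}^N2^{l(m-1-s)}\ge c_0N,$$
because $m-1-s=d/2-1\ge0$. As $N$ is arbitrary, the theorem follows. $\square$

## Appendix A. Some facts on B-splines

For the basic properties we refer to de Boor [3]. The B-spline $N$ of order $m$ with knots $t_0<\dots<t_m$ is supported on $[t_0,t_m]$. It is unimodal with values in $[0,1]$, so $\int|dN|\le2$. It represents the divided difference:
$$[t_0,\dots,t_m]g=\frac1{(m-1)!\,(t_m-t_0)}\int Ng^{(m)}.\tag{A.1}$$

For a finite $S$ with $|S|\ge m$, let $N_1,\dots,N_{|S|-m}$ be the B-splines on consecutive points of $S$. Let $\Pi_S$ be the orthogonal projection of $L^2(\mathbb R)$ onto their span. By (A.1), $g\in W^m$ agrees on $S$ with a polynomial of degree less than $m$ if and only if $\Pi_Sg^{(m)}=0$. It follows that
$$(I_Sf)^{(m)}=\Pi_Sf^{(m)},\qquad f\in W^m.\tag{A.2}$$

Let $(a_{ij})$ be the inverse of the Gram matrix $(\int N_iN_j)$. Let $\ell_{ij}$ be the length of the convex hull of the supports of $N_i$ and $N_j$. There are $C$ and $q<1$, depending only on $m$, such that
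$$|a_{ij}|\le Cq^{|i-j|}/\ell_{ij}.\tag{A.3}$$
Passenbrunner and Shadrin [16], building on Shadrin [18], prove this bound for the B-spline basis of an arbitrary partition of a compact interval whose end knots are repeated $m$ times. In their statement, $\ell_{ij}$ is replaced by the length of the longest knot interval in the hull. The hull contains at most $|i-j|+m$ knot intervals, so the two forms are equivalent after increasing $q$.

Our family is obtained from such a basis by repeatedly deleting the first or the last element, and this preserves the bound. Indeed, B-spline Gram matrices are totally non-negative (see [18]), so the entries of their inverses have the weak sign $(-1)^{i+j}$. If the extreme index $k$ is deleted, the new inverse $(a'_{ij})$ satisfies
$$a_{ij}=a'_{ij}+a_{ik}a_{kj}/a_{kk}.$$
Both terms on the right have the weak sign $(-1)^{i+j}$. Hence $|a'_{ij}|\le|a_{ij}|$.
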